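# From a Central Point, $O(d)$ Well-Chosen Newton Steps Solve Any Bounded Convex Program with an Analytic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a linear function over a bounded convex set of dimension $d$ that has a real-analytic barrier with positive definite Hessian, as in semidefinite programming. We prove that from any point of the central path there exist penalty multipliers and step lengths with which fewer than $20d$ Newton steps end exactly at an optimal solution. The cost decreases at every step, all iterates but the last stay arbitrarily close to the starting point, and the Hessian may be frozen at its initial value. The same count holds for regular analytic homotopies with nonzero initial velocity. A linear program shows that $d$ steps can be necessary. The result is an existence theorem: the parameters are real numbers that depend on the problem, and we give no efficient rule for finding them.

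## 1 Introduction

Following Karmarkar [12] and Renegar [17], Gonzaga [7] showed that the classical logarithmic barrier method solves a linear program with $n$ variables and input length $L$ in $O(\sqrt n L)$ Newton steps. Nesterov and Nemirovskii [15] extended such bounds to self-concordant barriers, with the number of digits of accuracy in the place of $L$. In these results the penalty multiplier falls at a rate fixed in advance.

Gonzaga's paper closes with a proposal. The multiplier and the step length should both be chosen adaptively, possibly without recomputing the projection matrix. Each iteration then becomes a *bi-directional search*, in the plane spanned by a cost direction and a centering direction. He later showed that this plane contains the directions of the classical primal interior methods [8]. We ask how many such steps are needed when the two parameters are chosen in the best possible way. For the barrier method, this is the counterpart of asking for the shortest monotone path available to the simplex method.

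For linear programming, iteration bounds independent of the accuracy were obtained by Vavasis and Ye [19] and by Allamigeon, Dadush, Loho, Natura and Végh [2]. They use additional directions, and their bounds depend on the constraint matrix or are exponential in the worst case. Exponential lower bounds were proved in [1], [3] and [22]. In particular, [3] gives problems in dimension $d$ that need $2^d-1$ iterations with any self-concordant barrier. These lower bounds assume that the whole polygonal trajectory stays near the central path.

The recent algorithms that solve linear programs in matrix multiplication time [11] or in strongly polynomial time (see [13]) use steps of other kinds. For semidefinite programming, where an optimal solution may lie on a curved part of the boundary, we know of no earlier bound on the number of Newton steps that is independent of the accuracy, under any choice of parameters.

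We show that the answer is of order $d$ whenever the barrier is analytic and the method starts on the central path. Fewer than $20d$ steps reach an exact optimal solution, or any prescribed later point of the path (Theorem 5.1), and $d$ steps can be necessary (Theorem 5.5). The upper bound does not involve the data, the accuracy or the barrier parameter. It needs neither nondegeneracy nor strict complementarity. It also shows that an exponential lower bound cannot hold for arbitrary step lengths if only the iterates, and not the segments between them, must be near the path.

Like a bound on the diameter of a polytope, the theorem asserts that a short route exists. It does not give a faster algorithm.

**Homotopies and control:** The proof uses no convexity, and we carry it out in the homotopy framework of Garcia and Zangwill [6], viewing the parameters as the controls of a dynamical system. A linear precedent is the termination of Richardson's iteration when the step lengths are the reciprocals of the eigenvalues; see Young [21].

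Three ideas come from control theory: weighted scalings (see Hermes [9]), the growth in dimension of reachable sets (Jakubczyk and Sontag [10]), and the stability of controls of full rank (Sussmann [18]). The usual way of returning to the starting point with full rank is to retrace one's steps. This is not available here, because the inverse of a Newton step is not a Newton step. We replace it by the Borsuk–Ulam theorem, in the form due to Bourgin and Yang [20], combined with a rank count that keeps the number of steps linear.

### 1.1 The problem

Let $S$ be a bounded convex set, open in its affine hull. We identify the hull with $\mathbb R^d$ and take all derivatives in it. Transposes are denoted by primes. The problem is

$$\text{minimize } c'x \text{ over the closure of } S, \tag{1}$$

where $c\ne0$. An *analytic barrier* is a real-analytic function $p$ on $S$ that has a positive definite Hessian and tends to $+\infty$ at the boundary. Examples are $-\sum\log x_i$, $-\log\det X$, and the standard barriers for second-order, exponential and hyperbolicity cones, restricted to bounded affine sections.

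We write $t$ for the reciprocal of the penalty multiplier and set

$$f_t(x)=t\,c'x+p(x).$$

The minimizers $x(t)$, $t\ge0$, form the central path, and $x(0)$ is the analytic center. The starting point is $x^0=x(t_0)$ for some $t_0\ge0$. A *step* with parameter $t$ and length $\alpha>0$ is

$$x^+=x+\alpha\,h(x,t). \tag{2}$$

The direction is computed with either the current or the initial Hessian:

$$h(x,t)=-\nabla^2p(x)^{-1}\nabla f_t(x)\qquad\text{or}\qquad h(x,t)=-\nabla^2p(x^0)^{-1}\nabla f_t(x). \tag{3}$$

No upper bound is imposed on $\alpha$.

**What is used about the direction:** Sections 2 to 4 assume only that $h$ is real-analytic near $(x^0,t_0)$ and that

$$h(x^0,t_0)=0,\qquad h_x(x^0,t_0)=-I,\qquad c'\tau<0,\quad\text{where }\tau=h_t(x^0,t_0). \tag{4}$$

Since $\nabla f_{t_0}(x^0)=0$, both directions in (3) satisfy (4), with $\tau=-\nabla^2p(x^0)^{-1}c$.

### 1.2 Outline of the construction

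Near a central point, the Newton direction is approximately the negative of the deviation from that point. If we can produce any small deviation we like, we can aim the direction at the target and finish with one long step. The task is therefore to reach a whole neighborhood of a central point, within an affine subspace that contains the path.

Section 2 identifies this subspace and scales it so that the nonlinear terms of $h$ tend to a polynomial map. Section 3 studies a *conceptual* recursion built from that map, and shows that it can return to the origin with full rank in $O(d)$ iterations. Section 4 reproduces each conceptual iteration by four steps (2) and proves the general theorem. Section 5 gives the consequences and the lower bound.

## 2 Invariant subspaces and scalings

### 2.1 The subspace that contains the path

Call a subspace $V\subset\mathbb R^d$ *invariant* if $h(x,t)\in V$ for all $(x,t)$ near $(x^0,t_0)$ with $x\in x^0+V$. The intersection of two invariant subspaces is invariant, so there is a smallest one. From now on $V$ denotes this subspace. It contains $\tau$.

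**Lemma 2.1** *Let $x(t)$ be analytic on an interval containing $t_0$, with $x(t_0)=x^0$ and $h(x(t),t)=0$ for $t$ near $t_0$. Then the curve and all its accumulation points lie in $x^0+V$.*

Proof: Apply the implicit function theorem to $h=0$, once in $\mathbb R^d$ and once in $x^0+V$. By uniqueness the two solutions agree, so $x(t)\in x^0+V$ for $t$ near $t_0$. By analyticity this holds on the whole interval. Finally, $x^0+V$ is closed. ∎

### 2.2 Scalings

Let $E=\{y\in V\mid c'y=0\}$ and $q=\dim E$, so that $V=\mathbb R\tau\oplus E$. By (4), for small $s,u\in\mathbb R$ and $y\in E$,

$$h(x^0+s\tau+y,\;t_0+u)=\bigl(u-s+\phi(s,y,u)\bigr)\tau-y+\psi(s,y,u).$$

Here $\phi$ is real-valued, $\psi$ is $E$-valued, and their Taylor series have no terms of degree less than two.

We say that a map $F(s,y,u)$ *preserves* a subspace $W\subset E$ if its values lie in $W$ whenever $y\in W$. Since $V$ is minimal, $\psi$ preserves no proper subspace of $E$.

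A uniform scaling would keep only the quadratic part of $\psi$ in the limit, and this part may preserve a proper subspace. We avoid the loss by scaling different coordinates by different powers.

**Lemma 2.2** *There are a basis of $E$ and integers $w_1,\dots,w_q\ge0$ with the following property. For $B_\rho=\mathrm{diag}(\rho^{w_i})$, the functions*

$$\ell_\rho(s,y,u)=\rho^{-2}\phi(\rho s,\rho B_\rho y,\rho u),\qquad m_\rho(s,y,u)=\rho^{-2}B_\rho^{-1}\psi(\rho s,\rho B_\rho y,\rho u)$$

*extend analytically in $(\rho,s,y,u)$ to a neighborhood of the hyperplane $\rho=0$. The map $m_0$ is polynomial, has no terms of degree less than two, and preserves no proper subspace of $E$.*

Proof: The claim about $\ell_\rho$ is immediate. Write $\psi(z)=\sum_{k\ge2}\psi_k(z,\dots,z)$, where $\psi_k$ is symmetric and $k$-linear on $\mathbb R\times E\times\mathbb R$.

Define *expressions* and their weights recursively. The unit vectors of the $s$ and $u$ axes are expressions of weight $0$. If $z_1,\dots,z_k$ are expressions, then $\psi_k(z_1,\dots,z_k)\in E$ is an expression of weight

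$$k-2+w(z_1)+\dots+w(z_k). \tag{5}$$

Let $E_w$ be the span of the expressions in $E$ of weight at most $w$. The union of the $E_w$ is preserved by $\psi$, so it equals $E$. Choose a basis of $E$, with weights $w_i$, such that each $E_w$ is spanned by the basis vectors of weight at most $w$.

Let $z_1,\dots,z_k$ be chosen among these basis vectors and the two unit vectors. By multilinearity, the $i$-th coordinate of $\psi_k(z_1,\dots,z_k)$ vanishes unless $w_i$ is at most the number (5). The corresponding term of $m_\rho$ carries the power

$$\rho^{\,k-2+\sum_j w(z_j)-w_i},$$

so no negative power occurs. This gives the analytic extension. The map $m_0$ consists of the terms with exponent zero, and these have degrees between $2$ and $2+\max w_i$.

Let $\bar\psi_k$ be the multilinear parts of $m_0$. For an expression $z$ of weight $w$, let $\bar z$ be its component along the coordinates of weight exactly $w$. Components of lower weight in the arguments contribute only to lower weights in the value. Hence

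$$\overline{\psi_k(z_1,\dots,z_k)}=\bar\psi_k(\bar z_1,\dots,\bar z_k).$$

Suppose that $m_0$ preserves $W$. By polarization, each $\bar\psi_k$ maps arguments in $\mathbb R\times W\times\mathbb R$ into $W$. By induction, $\bar z\in W$ for every expression $z$ in $E$. The expressions of weight $w$ span $E_w$ modulo $E_{w-1}$, where $E_{-1}=\{0\}$. So the vectors $\bar z$ span $E$, and $W=E$. ∎

For $\rho>0$ we use the coordinates

$$x=x^0+\rho(s\tau+B_\rho y),\qquad t=t_0+\rho u. \tag{6}$$

In these coordinates the step (2) reads

$$s^+=s+\alpha\bigl(u-s+\rho\,\ell_\rho(s,y,u)\bigr),\qquad y^+=(1-\alpha)y+\alpha\rho\,m_\rho(s,y,u). \tag{7}$$

Since $c'x=c'x^0+\rho s\,c'\tau$, the cost decreases exactly when $s$ increases.

### 2.3 A second difference

The steps of section 4 will isolate the following combination of values of $m_0$:

$$R(s,y,u)=m_0(s,y,u)-2m_0(u,0,u+1)+m_0(u+2,0,u+2). \tag{8}$$

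**Lemma 2.3** *The polynomial map $R$ preserves no proper subspace of $E$.*

Proof: Suppose that $R$ preserves $W$, and compute modulo $W$. By (8), for $y\in W$ the class of $m_0(s,y,u)$ depends only on $u$. Call it $\mu(u)$. Then (8) gives

$$\mu(u)-2\mu(u+1)+\mu(u+2)=0.$$

A polynomial with vanishing second difference is affine. But $\mu(u)$ is the class of $m_0(0,0,u)$, which has no constant or linear term. Thus $\mu=0$, so $m_0$ preserves $W$. By lemma 2.2, $W=E$. ∎

## 3 The conceptual algorithm

A *control* is a vector $\xi=(\lambda,\nu,s,u)\in\mathbb R^4$. It acts on $E$ by

$$g_\xi(y)=\lambda y+\nu R(s,y,u).$$

**Algorithm 3.1** *Conceptual recursion: given controls $\xi_k=(\lambda_k,\nu_k,s_k,u_k)$, $k=1,\dots,N$.*

> $y^0:=0$
>
> For $k=1,\dots,N$ set $y^k:=g_{\xi_k}(y^{k-1})$

We want controls for which $y^N=0$ and the derivative of $y^N$ with respect to the controls has rank $q$.

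We use the following standard facts of real algebraic geometry [4].

- A semialgebraic set is a finite union of connected semialgebraic analytic manifolds. It has the same dimension as its Zariski closure.
- The image of such a manifold under a polynomial map has dimension equal to the maximal rank of the map on the manifold. The Zariski closure of the image is irreducible.
- A proper algebraic subset of an irreducible algebraic set has smaller dimension. Descending chains of algebraic sets terminate.
- If a semialgebraic function has fibers of dimension at least $j$ over an interval, its domain has dimension at least $j+1$.

### 3.1 Algebraic sets that trap the recursion

Call a set $Y\subset E$ *stable* if $g_\xi(Y)\subset Y$ for every $\xi\in\mathbb R^4$.

**Lemma 3.2** *The only nonempty stable algebraic set is $E$.*

Proof: It suffices to treat a minimal nonempty stable algebraic set $Y$. Taking $\nu=0$ shows that $Y$ contains all scalar multiples of its points. Let $W$ be the span of $Y$ and let $\mathcal I$ be the ideal of polynomials vanishing on $Y$. For $y\in Y$ put

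$$T(y)=\{v\in E\mid Df(y)v=0\text{ for all }f\in\mathcal I\}.$$

The linear forms vanishing on $W$ belong to $\mathcal I$, so $T(y)\subset W$. Differentiating $f(\lambda y)=0$ at $\lambda=0$ gives $T(0)=W$. Therefore

$$Y^*=\{y\in Y\mid T(y)=W\}$$

is a nonempty algebraic set.

Fix $y\in Y^*$. If $f\in\mathcal I$ then $f\circ g_\xi\in\mathcal I$, and so

$$Dg_\xi(y)\,T(y)\subset T(g_\xi(y))\subset W.$$

For $\xi$ near $(1,0,0,0)$ the matrix $Dg_\xi(y)$ is invertible, and comparing dimensions gives $g_\xi(y)\in Y^*$. This is an algebraic condition on $\xi$, so it holds for all $\xi$. Thus $Y^*$ is stable, and $Y^*=Y$ by minimality.

It follows that $\mathcal I$ is closed under differentiation along $W$. By Taylor's formula at $0$, every $f\in\mathcal I$ vanishes on $W$. Hence $Y=W$. Taking $\lambda=0$ and $\nu=1$ shows that $R$ preserves $W$, and lemma 2.3 gives $Y=E$. ∎

### 3.2 Zeros of odd maps

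The next lemma is the semialgebraic case of the Bourgin–Yang theorem. We include its short proof.

**Lemma 3.3** *Let $M>q$, and let $\Phi:[-\delta,\delta]^M\to\mathbb R^q$ be continuous, semialgebraic and odd. Then the zero set of $\Phi$ has dimension at least $M-q$.*

Proof: For $0<r\le\delta$, let $Z_r$ be the set of zeros of norm $r$. By the Borsuk–Ulam theorem, $Z_r$ meets every subspace of dimension $q+1$. Let $C$ be the set of all scalar multiples of points of $Z_r$.

Suppose that $\dim C\le M-q-1$. If $U$ is a subspace of dimension at most $q$ with $U\cap C=\{0\}$, then $\dim(C+U)<M$. For $v\notin C+U$, the larger subspace $U+\mathbb Rv$ still meets $C$ only at $0$. Starting from $U=\{0\}$, we obtain a subspace of dimension $q+1$ that misses $Z_r$, a contradiction.

So $\dim Z_r\ge\dim C-1\ge M-q-1$ for every $r$. The sets $Z_r$ are the fibers of the norm on the zero set, and the result follows. ∎

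### 3.3 The choice of the controls

**Theorem 3.4** *Let $N=5q+1$ and $s_{N+1}=5N+5$. There are controls for algorithm 3.1 such that:*

*i) $y^N=0$;*

*ii) the derivative of $y^N$ with respect to $(\xi_1,\dots,\xi_N)$ has rank $q$;*

*iii) $\nu_k\ne0$, $\;0<s_k<u_k$ and $u_k+3<s_{k+1}$ for $k=1,\dots,N$.*

Proof: For $q=0$ any controls satisfying (iii) will do, so let $q\ge1$.

*First part: a large set of returning controls.* Let $0<\delta\le1/2$. For $\omega=(\omega_{kj})\in[-\delta,\delta]^{4N}$ define

$$s_k=5k+|\omega_{k3}|,\qquad u_k=5k+1+|\omega_{k4}|,$$

$$z^0=0,\qquad z^k=(1+|\omega_{k1}|)\,z^{k-1}+\omega_{k2}\,R\bigl(s_k,\ \mathrm{sgn}(\omega_{k2})\,z^{k-1},\ u_k\bigr).$$

The numbers $s_k,u_k$ satisfy the inequalities in (iii). Each $z^k$ is a semialgebraic function of $\omega$. It is continuous, because the term containing the sign is multiplied by $\omega_{k2}$. By induction on $k$ it is odd.

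By lemma 3.3, the zeros of $z^N$ in some closed orthant form a set of dimension at least $4N-q$. Let $\sigma_k=\pm1$ be the sign that this orthant assigns to $\omega_{k2}$, and let $\sigma_{N+1}=1$. On the orthant, $y^k=\sigma_{k+1}z^k$ is the sequence of algorithm 3.1 with

$$\lambda_k=\sigma_{k+1}\sigma_k(1+|\omega_{k1}|),\qquad \nu_k=\sigma_{k+1}\omega_{k2}.$$

The map from $\omega$ to these controls is affine and injective on the orthant. We obtain a connected semialgebraic analytic manifold $\Sigma\subset\mathbb R^{4N}$ of control sequences, with

$$\dim\Sigma\ge4N-q,\qquad y^N=0\ \text{ on }\Sigma.$$

As $\delta\to0$, all $y^k$ and $\nu_k$ tend to zero uniformly, while $|\lambda_k|\ge1$. We may therefore take $\delta$ so small that all the matrices

$$J_k=\lambda_kI+\nu_kR_y(s_k,y^{k-1},u_k)$$

are invertible on $\Sigma$.

*Second part: counting ranks.* Replace $\Sigma$ by a connected semialgebraic open subset on which:

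- each $\nu_k$ vanishes everywhere or nowhere;
- each projection onto $(\xi_1,\dots,\xi_k)$ has constant rank, say $a_k$;
- each map $y^k$ has constant rank, say $r_k$.

We have $a_0=r_0=r_N=0$ and $a_k\le a_{k-1}+4$. Call $k$ *free* if $a_k=a_{k-1}+4$. Since $a_N\ge4N-q$, at most $q$ indices are not free.

The differential of $y^k$ is $J_k$ times that of $y^{k-1}$, plus a map of rank at most $4$. So for every $k$,

$$r_k\ge r_{k-1}-4. \tag{9}$$

We claim that

$$r_k\ge r_{k-1}+1\qquad\text{if }k\text{ is free and }r_{k-1}<q. \tag{10}$$

Let $Y_j$ be the Zariski closure of $y^j(\Sigma)$. It is irreducible of dimension $r_j$. If $k$ is free, tangent vectors of $\Sigma$ can change $\xi_k$ arbitrarily while leaving $\xi_1,\dots,\xi_{k-1}$ unchanged. The map $(y^{k-1},\xi_k)$ then has rank $r_{k-1}+4$ on $\Sigma$, so its image is Zariski dense in the irreducible set $Y_{k-1}\times\mathbb R^4$. Consequently

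$$g_\xi(Y_{k-1})\subset Y_k\qquad\text{for all }\xi\in\mathbb R^4.$$

Taking $\lambda=1$ and $\nu=0$ gives $Y_{k-1}\subset Y_k$. If the dimensions were equal, the two sets would be equal and $Y_{k-1}$ would be stable. Lemma 3.2 would then give $r_{k-1}=q$. This proves (10).

If every $r_k$ were smaller than $q$, then (9) and (10) would give

$$r_N\ge(N-q)-4q=1,$$

which is false. Hence $r_k=q$ for some $k$.

*Third part: conclusion.* Fix this $k$ and a point of $\Sigma$. The $\nu_j$ that vanish at this point are constant on $\Sigma$. So the derivative of $y^k$ with respect to the other components of $\xi_1,\dots,\xi_k$ is onto $E$. The derivative of $y^N$ with respect to the same components is obtained by multiplying by $J_N\cdots J_{k+1}$, and it is also onto $E$.

By the implicit function theorem, we can give the vanishing $\nu_j$ small nonzero values and adjust the other components so that $y^N=0$ still holds. The rank and the strict inequalities persist. ∎

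## 4 From the conceptual algorithm to Newton steps

One conceptual iteration is reproduced by four steps (7). The first has length almost one, and shrinks $y$ to the order $\rho$ of the nonlinear terms. The second and third form the second difference (8), the third also magnifying the result by a factor of order $1/\rho$. The fourth sets the sign.

**Algorithm 4.1** *Block of four steps: given a point $(s,y)$ and numbers $\lambda$, $\nu\ne0$, $u$, $\hat s$.*

> $\gamma:=2|\nu|$, $\quad a:=1-\frac12\mathrm{sgn}\,\nu$, $\quad\beta:=1/\gamma-\ell_0(u+2,0,u+2)$
>
> Take the following steps (7), where $(s_{(j)},y_{(j)})$ denotes the point after step $j$:
>
> 1. parameter $u$, length $1-\rho\lambda/\nu$
> 2. parameter $u+1$, length $2$
> 3. parameter $s_{(2)}+\rho\beta$, length $\gamma/\rho$
> 4. parameter $u+3+(\hat s-u-3)/a$, length $a$

All four lengths are positive when $\rho>0$ is small.

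**Lemma 4.2** *The four points generated by algorithm 4.1 extend analytically to $\rho=0$, jointly in $(\rho,s,y,\lambda,\nu,u,\hat s)$. At $\rho=0$ their $s$-coordinates are $u,\ u+2,\ u+3,\ \hat s$, and*

$$y_{(4)}=\lambda y+\nu R(s,y,u).$$

Proof: By (7), $s_{(1)}$ and $s_{(2)}$ are analytic, with values $u$ and $u+2$ at $\rho=0$. Also $y_{(1)}=\rho\zeta_1$ and $y_{(2)}=\rho\zeta_2$, where

$$\zeta_1=\frac\lambda\nu\,y+\Bigl(1-\frac{\rho\lambda}\nu\Bigr)m_\rho(s,y,u),\qquad \zeta_2=-\zeta_1+2m_\rho(s_{(1)},\rho\zeta_1,u+1).$$

In the third step the factor $1/\rho$ cancels:

$$s_{(3)}=s_{(2)}+\gamma(\beta+\ell_\rho),\qquad y_{(3)}=(\rho-\gamma)\zeta_2+\gamma\,m_\rho,$$

where $\ell_\rho$ and $m_\rho$ are evaluated at $(s_{(2)},\rho\zeta_2,s_{(2)}+\rho\beta)$. These expressions are analytic. At $\rho=0$ they give $s_{(3)}=u+3$ and

$$y_{(3)}=\gamma\Bigl(\frac\lambda\nu\,y+R(s,y,u)\Bigr).$$

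The fourth step is analytic too. At $\rho=0$ it gives $s_{(4)}=\hat s$ and $y_{(4)}=(1-a)y_{(3)}$. Since $(1-a)\gamma=\nu$, the lemma follows. ∎

Steps taken from near $(x^0,t_0)$ cannot leave $x^0+V$. We now show that they reach every point of it.

**Theorem 4.3** *Let $h$ be real-analytic near $(x^0,t_0)$ and satisfy (4). Let $x^*\in x^0+V$ and $\delta>0$. There are $K<20\dim V$, parameters $t_k\in(t_0,t_0+\delta)$ and lengths $\alpha_k>0$ such that the sequence*

$$x^k=x^{k-1}+\alpha_k\,h(x^{k-1},t_k),\qquad k=1,\dots,K,$$

*has the following properties:*

*i) $x^K=x^*$;*

*ii) $\|x^k-x^0\|<\delta$ for $k<K$;*

*iii) $c'x^k<c'x^{k-1}$ for $1\le k<K$, and also for $k=K$ if $c'x^*<c'x^0$.*

Proof: Let $\Xi=(\xi_1,\dots,\xi_N,s_{N+1})$ vary near the value $\bar\Xi$ given by theorem 3.4, and put $\bar s=5N+5$. Start at $(s,y)=(0,0)$ and take one step (7) with parameter $s_1$ and length $1$. At $\rho=0$ it ends at $(s_1,0)$. Then, for $k=1,\dots,N$, apply algorithm 4.1 with the numbers $\lambda_k,\nu_k,u_k,s_{k+1}$.

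Let $\Psi_\rho(\Xi)$ be the final point. By lemma 4.2, it and all intermediate points are analytic in $(\rho,\Xi)$ near $(0,\bar\Xi)$, and

$$\Psi_0(\Xi)=(s_{N+1},\,y^N).$$

By theorem 3.4, $\Psi_0(\bar\Xi)=(\bar s,0)$, and the derivative of $\Psi_0$ at $\bar\Xi$ is onto $\mathbb R\times E$.

At $(0,\bar\Xi)$ the coordinate $s$ increases strictly at every step, and all scaled parameters are positive. This persists nearby. The scaled points and parameters stay bounded, so by (6) the iterates are within $O(\rho)$ of $x^0$ and the parameters are within $O(\rho)$ of $t_0$. Thus, for small $\rho>0$ and $\Xi$ near $\bar\Xi$, these $4N+1$ steps have admissible parameters and satisfy (ii) and (iii). If $c'x^*<c'x^0$, their costs also stay above $c'x^*$.

Next consider the equations

$$\bar s-s+\rho\,\ell_\rho(s,y,\bar s)=0,\qquad -y+\rho\,m_\rho(s,y,\bar s)=0.$$

They have a solution that tends to $(\bar s,0)$ as $\rho\to0$. For $\rho>0$ it represents a point $\hat x\in x^0+V$ with $h(\hat x,\hat t)=0$, where $\hat t=t_0+\rho\bar s$. By the implicit function theorem, $\Psi_\rho$ takes this value at some $\Xi$ near $\bar\Xi$, with surjective derivative. Fix such a small $\rho>0$. Then every point of a neighborhood of $\hat x$ in $x^0+V$ is reached by $4N+1$ steps as above.

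It remains to aim the last step. Consider the equation

$$h(x,\hat t)=\theta\,(x^*-x),\qquad x\in x^0+V.$$

Both sides lie in $V$. For $\theta=0$ it has the solution $\hat x$, where $h_x$ is close to $-I$ and so is invertible on $V$. For small $\theta>0$ it therefore has a solution $x$ in the neighborhood just found. From this $x$, the step with parameter $\hat t$ and length $1/\theta$ ends at $x^*$.

The number of steps is $4N+2=20q+6=20\dim V-14$. ∎

## 5 Complexity of the barrier method

### 5.1 Upper bounds

**Theorem 5.1** *Consider problem (1) with an analytic barrier, a central starting point $x^0=x(t_0)$, and either direction in (3). Let $x^*$ be a point $x(T)$ with $T>t_0$, or an accumulation point of $x(t)$ as $t\to\infty$. In the second case $x^*$ is an optimal solution.*

*There exist positive parameters and step lengths with which fewer than $20d$ steps (2) lead from $x^0$ exactly to $x^*$. Every step decreases the cost, and all iterates before $x^*$ can be kept in any prescribed neighborhood of $x^0$ in $S$.*

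Proof: The path solves $\nabla p(x(t))=-tc$, so it is analytic. Its cost has derivative $-c'\nabla^2p(x(t))^{-1}c<0$. Hence $c'x^*<c'x^0$, and $x^*\in x^0+V$ by lemma 2.1. Theorem 4.3 gives the steps.

For every $x\in S$ we have $t\,c'x(t)+\min p\le t\,c'x+p(x)$. Dividing by $t$ and letting $t\to\infty$ shows that accumulation points are optimal. They exist because $S$ is bounded. ∎

For a linear program in the format of [7], started at $e=(1,\dots,1)'$, the second direction in (3) is $-tPc+PX^{-1}e$. Here $X=\mathrm{diag}(x)$ and $P$ is the projection onto the feasible directions. The theorem thus covers bi-directional steps that recompute only the centering vector and use a single projection matrix throughout.

Condition (4) also holds for primal-dual directions. Consider a pair of strictly feasible semidefinite programs in symmetric $n\times n$ matrices $X\in X^0+D$ and $Z\in Z^0+D^\perp$. Their central path $XZ=\mu I$ is analytic for $\mu>0$ and bounded as $\mu\to0$. The Nesterov–Todd direction [16] solves

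$$\Delta X+W\Delta Z\,W=\mu Z^{-1}-X,\qquad \Delta X\in D,\quad\Delta Z\in D^\perp, \tag{11}$$

where $W$ is the positive definite matrix with $WZW=X$.

**Corollary 5.2** *From any point of this central path, there exist positive values of $\mu$ and step lengths with which fewer than $10n(n+1)$ Nesterov–Todd steps reach an exact optimal pair. All earlier iterates are strictly feasible, and the duality gap decreases at each step.*

Proof: The pairs $x=(X,Z)$ form an affine space of dimension $n(n+1)/2$. Put $t=-\mu$. The direction (11) is analytic and vanishes on the path. There $W=\sqrt\mu\,Z^{-1}$, so the derivative of the right side of (11) along $(U_1,U_2)$ is $-(U_1+WU_2W)$. This gives $h_x=-I$, and $\tau$ is then the velocity of the path.

The gap $\mathrm{tr}\,XZ$ is affine on the feasible pairs and equals $n\mu$ on the path. Taking it as the cost, we get $c'\tau=-n$. Apply lemma 2.1 and theorem 4.3 to an accumulation point of the path as $\mu\to0$. ∎

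**Corollary 5.3** *Let $x(t)\in\mathbb R^d$, $0\le t\le1$, be a path of zeros of a real-analytic map $H(x,t)\in\mathbb R^d$. Assume that $H_x$ is nonsingular along the path and that $\dot x(0)\ne0$. Then there is a sequence of fewer than $20d$ steps $x^+=x-\alpha H_x(x,t)^{-1}H(x,t)$, with $\alpha>0$ and $0<t<1$, that leads from $x(0)$ exactly to $x(1)$.*

Proof: The path is analytic, and $h=-H_x^{-1}H$ satisfies (4) with $\tau=\dot x(0)$ and $c=-\tau$. Apply lemma 2.1 and theorem 4.3. ∎

### 5.2 A lower bound

We now construct a linear program on which each step can activate only one new coordinate. This principle comes from the lower bounds for first-order methods [14]. Repeated constraints were used to slow down path following in [5].

Let $n\ge4d$, and call the entries $2j-1,2j$ of a vector in $\mathbb R^n$ its *pair $j$*. Let $o_j$ be $(1,-1)$ on pair $j$ and zero elsewhere. Put $b_1=o_1$. For $2\le j\le d$, obtain $b_j$ from $o_j$ by adding $(1,1)$ on pair $j-1$ and subtracting

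$$\theta_j=\frac2{n-2j+2}\le\frac4n$$

from every entry of index at least $2j-1$. The entries of each $b_j$ sum to zero. The problem is

$$\text{minimize }-z_1\quad\text{subject to}\quad x=e+\sum_{j=1}^dz_jb_j\ge0, \tag{12}$$

with the barrier $p=-\sum\log x_i$.

Set $z_{d+1}=0$ and $w_j=1-\sum_{i=2}^j\theta_iz_i$. Pair $j$ of $x$ has the entries $w_j+z_{j+1}\pm z_j$, and all entries after pair $d$ equal $w_d$. The feasible set has dimension $d$ and satisfies $e'x=n$. So it is bounded, and its analytic center is $e$.

We allow more than bi-directional steps. Call a feasible sequence with $x^0=e$ a *span sequence* if each $x^{k+1}-x^k$ is a linear combination of the vectors

$$\nabla^2p(x^i)^{-1}c,\qquad \nabla^2p(x^i)^{-1}\nabla p(x^j),\qquad i,j\le k.$$

Only its last point may be on the boundary. No proximity to the central path is required.

**Lemma 5.4** *In a span sequence for (12), the point $x^k$ has $z_j=0$ for all $j>k$.*

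Proof: Let $U_k$ be the space of vectors whose entries after pair $k$ are all equal. It is closed under entrywise products, and it contains $e,b_1,\dots,b_k$ and $b_{k+1}-o_{k+1}$. For $l\ge k+2$, the vector $b_l$ is orthogonal to $U_k$ and to $o_{k+1}$.

Assume the claim up to $k$. Then $x^0,\dots,x^k$ and their entrywise reciprocals lie in $U_k$. In the coordinates $z$, the gradient of $p$ at such a point has entries $-b_l'X^{-1}e$. These vanish for $l\ge k+2$, as do the entries of the cost.

The Hessian has entries $b_l'X^{-2}b_i$. For $i\le k+1$ we have $X^{-2}b_i\in U_k+\mathbb Ro_{k+1}$, so these entries vanish when $l\ge k+2$. The Hessian is therefore block diagonal, and every allowed direction lies in the span of $b_1,\dots,b_{k+1}$. ∎

**Theorem 5.5** *Let $n\ge4d$ and let $v^*$ be the optimal value of (12). Every span sequence satisfies*

$$c'x^k-v^*\ \ge\ \Bigl(1-\frac kd\Bigr)\exp\Bigl(-\frac{4k}{\sqrt n}\Bigr)\,(c'x^0-v^*)>0,\qquad 0\le k<d.$$

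*In particular, an exact solution needs at least $d$ steps.*

Proof: Define $r_0=r_1=1$ and $r_j=(2+\theta_j)r_{j-1}-r_{j-2}$ for $2\le j\le d$. Let $\kappa=\exp(2/\sqrt n)$. Since $\kappa+1/\kappa\ge2+4/n$, induction gives $1\le r_j/r_{j-1}\le\kappa$. Put

$$v_k=\sum_{j=1}^k\frac1{r_{j-1}r_j}.$$

A feasible point satisfies

$$z_{j+1}\ge z_j-w_j\quad(j\le d),\qquad w_{j+1}=w_j-\theta_{j+1}z_{j+1}\quad(j<d).$$

Let $(\bar z_j,\bar w_j)$ solve these relations with equality, starting from the same $z_1$ and $w_1=1$. By induction, $z_j\ge\bar z_j$ and $w_j\le\bar w_j$. Eliminating $\bar w$ gives $\bar z_2=z_1-1$ and $\bar z_{j+1}=(2+\theta_j)\bar z_j-\bar z_{j-1}$. Substitution shows that the solution is

$$\bar z_{j+1}=r_j(z_1-v_j).$$

So $z_{k+1}=0$ implies $z_1\le v_k$.

For $z_1=v_d$, the equality solution is nonnegative and has $\bar z_{d+1}=0$. Its pairs are $(2\bar z_j,0)$ and its remaining entries equal $\bar z_d$, so it is feasible. Hence the initial gap is $v_d$. By lemma 5.4, the gap of $x^k$ is at least $v_d-v_k$.

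The terms of the sum defining $v_d$ are nonincreasing, and each is at least $\kappa^{-2}$ times its predecessor. Therefore

$$v_d-v_k\ \ge\ \kappa^{-2k}v_{d-k}\ \ge\ \kappa^{-2k}\Bigl(1-\frac kd\Bigr)v_d. \qquad∎$$

Theorems 5.1 and 5.5 together show that, over all problems (1) with analytic barriers and central starting points, the worst-case length of the shortest sequence of steps reaching an optimal solution is at least $d$ and less than $20d$.

## 6 Conclusion

**What adaptivity can gain:** Consider linear programs in the format of [7], with $n\ge4d$, and ask for a reduction of the initial gap by $2^{-L}$, where $L\ge\log_2n$. The fixed schedule of [7] achieves this in $O(\sqrt nL)$ steps, and theorem 5.1 in $O(d)$ steps. On problem (12), theorem 5.5 requires either $k\ge d/2$ or $k\ge(L-1)\sqrt n\,(\log2)/4$. The worst-case number of optimally chosen bi-directional steps is therefore

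$$\Theta\bigl(\min\{d,\ \sqrt n\,L\}\bigr).$$

While $\sqrt nL\le d$, no choice of multipliers and step lengths improves the worst-case order of Gonzaga's bound. Beyond that point the best choice makes the count independent of the accuracy. By theorem 5.1, this independence holds for every analytic barrier.

**What remains open:** Our parameters are found with knowledge of the target, some step lengths are very large, and we have no bound on the number of digits needed to write them. The starting point must lie exactly on the path. We do not know whether a linear bound holds for every analytic self-concordant barrier from all points with a small fixed Newton decrement. Nor do we know whether an inexpensive rule that sees only the current point can choose the two parameters so that the number of steps is polynomial in $d$.
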